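# Online Learning from Conditional Distributions: Which Dual Classes Suffice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual embeddings allow a convex loss of a conditional expectation to be minimized from one sample per context, provided the contexts are i.i.d. and a known dual class describes the conditional expectations. We ask what the dual class must satisfy when the contexts are arbitrary and the goal is low regret.

The answer depends on whether later contexts may depend on earlier samples, as they do along a Markov trajectory. If they may not, a convex symmetric dual class permits sublinear regret exactly when its *fat-shattering* dimension is finite. If they may, the exact condition is finite *sequential* fat-shattering dimension. We also find the dimension-free minimax exponents. For contexts fixed in advance and dual entropy $\epsilon^{-\beta}$ with $\beta\ge2$, the square loss has rate $T^{1-2/(\beta+2)}$, while general smooth losses have the strictly worse rate $T^{1-2/(\beta+4)}$. For kernel duals, Embedding-SGD can have linear regret, and we give an efficient algorithm with regret $O(\sqrt T)$.

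## 1 Introduction

Dai, He, Pan, Boots and Song (2016) study the minimization of $\mathbb E_{x,y}[\ell_y(h_f(x))]$ over $f\in\mathcal F$, where $h_f(x)=\mathbb E_{z|x}[f(z,x)]$ and each context $x$ comes with a single sample $z$. They remove the inner expectation by Fenchel duality and learn a dual function alongside $f$. Their analysis assumes i.i.d. data.

We drop that assumption. In round $t=0,\dots,T-1$, the learner chooses $f_t\in\mathcal F$, nature chooses $(x_t,y_t)$, and the learner observes this pair and one fresh sample $z_t\sim p(\cdot|x_t)$. The regret is

$$
\mathrm{Reg}_T=\sum_{t}L_t(f_t)-\min_{f\in\mathcal F}\sum_tL_t(f),\qquad L_t(f)=\ell_{y_t}(h_f(x_t)).
$$

The two main applications of dual embeddings lead to different kinds of nature.

- **Learning with invariance.** Here $z_t$ is a random transformation of the data point $x_t$. The data stream may be ordered arbitrarily, but it is fixed before the transformations are drawn. We call such a nature *oblivious*.
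- **Policy evaluation on a trajectory.** Here $L_t$ is the squared Bellman error at the current state, and $z_t$ is the next state. The next context therefore depends on the current sample. We call a nature that may use the whole past *adaptive*.

**Challenges.** The learner observes neither $L_t$ nor an unbiased gradient of it. The dual function must follow the moving target $h_{f_t}$, and nature can present contexts on which it lags. One cannot in general avoid this by learning the whole map $f\mapsto h_f$, because bounded operators between infinite-dimensional Hilbert spaces are not learnable (Raman et al., 2024). If the dual class is not online learnable, even a fixed $h_f$ cannot be predicted.

**Related work.** For batch data, auxiliary classes are a standard remedy for the double sampling problem (Antos et al., 2008; Dai et al., 2016). Duan et al. (2021) bound the resulting risk by Rademacher complexities. Without additional structure, the Bellman error cannot be minimized from single samples (Sutton and Barto, 2018; Duan et al., 2021). Our lower bounds build on the ambiguity behind that fact, between random transitions and unknown deterministic ones.

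Smith and Ruszczyński (2026) evaluate the derivative of the loss at an auxiliary regression model, as our first algorithm does. They obtain a stationarity rate for i.i.d. data under a Łojasiewicz condition. Della Vecchia and Basu (2023) prove dimension-dependent regret bounds for instrumental regression with stochastic instruments. Sun and Bagnell (2015) allow arbitrary sequences but use the sampled Bellman residual. Haußmann et al. (2026) use sequential complexities for upper bounds on fitted Q-iteration with adaptive data. We know of no earlier characterization or minimax rate for the regret above.

In ordinary online regression, the sequential dimension governs learnability against both kinds of nature (Rakhlin et al., 2015). A split similar to ours occurs for laws of large numbers under adversarial sampling (Alon et al., 2021).

Several of our ingredients have precedents. Dyadic decompositions of comparator paths are used for dynamic regret (Jacobsen and Orabona, 2024), estimation of increments for variance reduction (Fang et al., 2018), and regression oracles for contextual bandits (Foster and Rakhlin, 2020).

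**Our approach and contribution.** We update $f_t$ on a dyadic tree, with smaller steps over longer blocks. The resulting regret inequality can pay for the movement of the iterates and for errors in estimates of block losses. We obtain:

1. an exact characterization of the convex symmetric dual classes that permit sublinear regret, for each kind of nature (Theorem 6);
2. matching upper and lower rates, including the shift from $\beta+2$ to $\beta+4$ that the square loss escapes (Theorem 7);
3. an efficient reduction to online regression, with no logarithmic loss at polynomial rates (Theorem 3).

## 2 Preliminaries

Throughout, $T=2^J$ with $J\ge1$, and $C$ denotes a universal constant.

**Primal class.** Let $f(z,x)=\langle f,\psi(z,x)\rangle$, where $\psi$ takes values in the unit ball $\mathbb B$ of a separable Hilbert space. The set $\mathcal F\subseteq\frac12\mathbb B$ is closed and convex. Its point of least norm is $f_0$, so $\|w-f_0\|\le\frac12$ for all $w\in\mathcal F$. We write
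$$\psi_t=\psi(z_t,x_t),\qquad \mu_t=\mathbb E_{z|x_t}\psi(z,x_t),\qquad \xi_t=\psi_t-\mu_t .$$

**Losses.** For $\nu\in[0,1]$, let $\mathcal L_\nu$ contain the convex functions on $\mathbb R$ whose right derivatives satisfy $|\ell'|\le2$ and $|\ell'(a)-\ell'(b)|\le|a-b|^\nu$. Up to scaling, $\mathcal L_0$ contains all convex Lipschitz losses. Losses specified on $[-1,1]$ are extended affinely. The square loss $\frac12(v-y)^2$, with $|y|\le1$, then belongs to $\mathcal L_1$, and half of it belongs to every $\mathcal L_\nu$.

**Dual class.** The learner knows a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$.

**Assumption 1.** $h_f\in\mathcal H$ for every $f\in\mathbb B$.

The optimal dual function of Dai et al. is $\ell_y'(h_f(x))$. Under Assumption 1, it has the form $\ell_y'(h(x))$ with $h\in\mathcal H$.

Let $\mathcal R_T^{\rm obl}(\mathcal H)$ and $\mathcal R_T^{\rm ad}(\mathcal H)$ be the minimax expected regrets against the two kinds of nature. The conditional distribution is unknown and satisfies Assumption 1. We take the worst case over the known objects: $\psi$, $\mathcal F$, and losses from a specified family. An oblivious sequence is not revealed in advance.

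**Static complexity.** Let $N(r;x_{1:m})$ be the least size of a Euclidean $r$-net in $[-1,1]^m$ for $\{(h(x_i))_{i\le m}:h\in\mathcal H\}$. Define
$$
\rho(m)=\sup_{x_{1:m}}\inf_{r>0}\{r^2+\log N(r;x_{1:m})\},\qquad \bar\rho(m)=\rho(m)+\sqrt m\le2m .
$$
Empirical $L_2$ entropy $O(\epsilon^{-\beta})$ gives $\rho(m)=O(m^{\beta/(\beta+2)})$.

**Sequential complexity.** A regression oracle sees $x_i$, predicts $\hat v_i$, and then sees $v_i\in[-1,1]$. It has *error* $\sigma(m)>0$ if
$$\mathbb E\sum_{i\le m}(\hat v_i-h(x_i))^2\le\sigma(m)$$
for every $h\in\mathcal H$ and every process with $\mathbb E[v_i\mid x_{\le i},v_{<i}]=h(x_i)$.

**Shattering.** Points $x_1,\dots,x_m$ are $\epsilon$-shattered if there are witnesses $a_i$ such that every sign vector $s$ has some $h\in\mathcal H$ with $s_i(h(x_i)-a_i)\ge\epsilon$ for all $i$. The largest such $m$ is $\mathrm{fat}_\epsilon(\mathcal H)$. Allowing $x_i$ and $a_i$ to depend on $s_{<i}$ defines a shattered tree and the dimension $\mathrm{sfat}_\epsilon(\mathcal H)$. We use two known facts.

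- **(F1)** If $\mathrm{fat}_\epsilon(\mathcal H)<\infty$ for all $\epsilon>0$, then $\rho(m)=o(m)$ (Alon et al., 1997).
- **(F2)** If $\mathrm{sfat}_\epsilon(\mathcal H)<\infty$ for all $\epsilon>0$, then online square-loss regression has regret $o(m)$ (Rakhlin et al., 2015). Taking expectations gives an oracle with $\sigma(m)=o(m)$.

## 3 Dyadic Dual Embedding Framework

For $1\le t<T$, let $2^{j(t)}$ be the largest power of two dividing $t$, and set
$$
t^-=t-2^{j(t)},\qquad I_t=\{t^-,\dots,t-1\},\qquad \Delta_t=f_t-f_{t^-}.
$$
Given $\kappa_j\ge0$, put $\lambda_0=4\sqrt T$ and $\lambda_{j+1}=\lambda_j+\kappa_j$. We write $L_I=\sum_{t\in I}L_t$, and similarly $G_I$. Both algorithms rest on the next lemma. All proofs are in the appendix.

**Lemma 1 (dyadic descent).** *Let $G_t$ be 2-Lipschitz functions on $\mathcal F$. Suppose that for every $t\ge1$ and $w\in\mathcal F$, with $j=j(t)$,*
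$$
G_{I_t}(f_t)-G_{I_t}(w)\le\lambda_{j+1}\langle\Delta_t,w-f_t\rangle+\frac{\kappa_j}2\|w-f_t\|^2+e_t. \tag{1}
$$
*Then for every $w\in\mathcal F$,*
$$
\sum_t[G_t(f_t)-G_t(w)]+\sum_{t\ge1}\frac{\kappa_{j(t)}}2\|\Delta_t\|^2
\le\frac{\lambda_J}2\|w-f_0\|^2+\frac{\sqrt T}2+\sum_{t\ge1}e_t .
$$

Level $j$ contains $T/2^{j+1}$ increments, but their common weight $\kappa_j$ is paid only once, through $\lambda_J$.

### 3.1 Regret of Embedding-SGD

Embedding-SGD takes simultaneous projected gradient steps on $f(z,x)u(x,y)-\ell_y^*(u(x,y))$. Its guarantee does not extend to arbitrary sequences.

**Proposition 2.** *There is a noiseless two-dimensional square-loss problem, with every optimal dual function in the unit ball of the dual RKHS, for which the following holds. For any constant step size $\eta=\eta(T)$ with $\eta\to0$ and $\eta T\to\infty$, some oblivious sequence gives Embedding-SGD regret at least $(1/256-o(1))T$.*

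### 3.2 Predicting the Dual Function

Set $\Delta_0=f_0$ and $j(0)=J$. Call $a$ *active* at time $t$ if $a\le t<a+2^{j(a)}$. The active indices are $t,t^-,t^{--},\dots,0$. They have distinct levels, and their increments sum to $f_t$. Each increment stays fixed while it is active, so an ordinary regression oracle can learn its conditional expectation.

> **Algorithm 1.** For $t=0,\dots,T-1$:
>
> 1. If $t\ge1$, set $f_t=\Pi_{\mathcal F}\big(f_{t^-}-\lambda_{j(t)+1}^{-1}\sum_{i\in I_t}u_i\psi_i\big)$.
> 2. Start an oracle copy, indexed by $t$, with horizon $2^{j(t)}$.
> 3. Obtain the prediction $\hat v_{a,t}$ at $x_t$ from each active copy $a$. Set $\hat h_t=\sum_a\|\Delta_a\|\hat v_{a,t}$ and $u_t=\ell'_{y_t}(\hat h_t)$.
> 4. Give each active copy $a$ the label $\langle\Delta_a,\psi_t\rangle/\|\Delta_a\|$. Copies with $\Delta_a=0$ are ignored.

**Theorem 3.** *Let the losses lie in $\mathcal L_1$. Put $S=\sum_{j=0}^J\sqrt{\sigma(2^j)}$ and $\kappa_j=S\sqrt{\sigma(2^j)}$. Against any adaptive nature, Algorithm 1 satisfies*
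$$
\mathbb E\,\mathrm{Reg}_T\le2\sqrt T+S^2/8 .
$$
*If $\mathcal H$ lies in the radius-$B$ ball of an RKHS with $k(x,x)\le1$, then using kernel SGD as the oracle gives $\mathbb E\,\mathrm{Reg}_T\le(2+10B)\sqrt T$.*

Each round uses one projection and at most $1+\log_2T$ oracle updates.

### 3.3 Fitting the Dual Function in Hindsight

When only $\rho$ is small, a good oracle need not exist. We instead fit the dual function after each block ends. For a block $I$ of length $m$, choose an $r$-net $V_I$ of $\mathcal H$ on its contexts with $r^2+\log|V_I|\le\rho(m)+1$. Define the empirical dual objective
$$
\hat L_I(f)=\max_{h\in V_I}\sum_{t\in I}\big[u_t(h)\langle f,\psi_t\rangle-\ell_{y_t}^*(u_t(h))\big],\qquad u_t(h)=\ell_{y_t}'(h_t).
$$

**Lemma 4.** *For an oblivious nature and losses in $\mathcal L_1$, the error $E_I=\sup_{\mathbb B}|\hat L_I-L_I|$ satisfies $\mathbb EE_I^2\le C\bar\rho(m)^2$.*

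> **Algorithm 2.** Play $f_0$. For $t\ge1$, play
> $$f_t=\arg\min_{f\in\mathcal F}\ \hat L_{I_t}(f)+\tfrac12\lambda_{j(t)+1}\|f-f_{t^-}\|^2 .$$
> For the square loss, first replace $\hat L_{I_t}$ by a best uniform approximation on $\mathbb B$ among convex quadratics of $Pf$, where $P$ projects onto $\mathrm{span}\{\psi_i:i\in I_t\}$.

**Theorem 5.** *For an oblivious nature and losses in $\mathcal L_1$, Algorithm 2 with suitable $\kappa_j$ satisfies*
$$
\mathbb E\,\mathrm{Reg}_T\le C\sum_{j<J}\min\Big\{\sqrt{T\bar\rho(2^j)},\ T2^{-j}\bar\rho(2^j)\Big\}. \tag{2}
$$
*For the square loss, it satisfies*
$$
\mathbb E\,\mathrm{Reg}_T\le C\sum_{j<J}\sqrt{T2^{-j}}\,\bar\rho(2^j). \tag{3}
$$

### 3.4 Learnability and Minimax Rates

**Theorem 6.** *Let $\mathcal H$ be convex and symmetric. For the square loss, and for each family $\mathcal L_\nu$,*
$$
\begin{aligned}
\mathcal R_T^{\rm obl}(\mathcal H)=o(T)&\iff\mathrm{fat}_\epsilon(\mathcal H)<\infty\ \text{ for all }\epsilon>0,\\
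\mathcal R_T^{\rm ad}(\mathcal H)=o(T)&\iff\mathrm{sfat}_\epsilon(\mathcal H)<\infty\ \text{ for all }\epsilon>0.
\end{aligned}
$$
*When a condition fails, the regret is $\Omega(T)$ even for a one-dimensional $\mathcal F$.*

For example, bounded functions on $[0,1]$ with total variation at most one satisfy the first condition but not the second.

**Theorem 7.** *Fix $\beta\ge2$ and $\nu\in[0,1]$, and put $\alpha=\beta/(\beta+2)$. Let $A$ be at least a universal constant $A_0$. The supremum of the minimax regret over dual classes satisfying each condition below has the following order as $T\to\infty$.*

| Dual class | Nature | Square loss | Losses in $\mathcal L_\nu$ |
|---|---|---|---|
| $\sigma(m)\le Am^\alpha$ | either | $T^{1-\frac2{\beta+2}}$ | $T^{1-\frac{1+\nu}{\beta+2}}$ |
| $\rho(m)\le Am^\alpha$ | oblivious | $T^{1-\frac2{\beta+2}}$ (†) | $T^{1-\frac{1+\nu}{\beta+4}}$ |
| $\rho(m)\le Am^\alpha$ | adaptive | $T$ | $T$ |

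*The bounds match up to constants depending on $A,\beta,\nu$, except that the upper bound in (†) has an extra factor $\log T$ when $\beta=2$.*

At $\beta=2$, the middle row has exponents $1/2$, $2/3$ and $5/6$ for square, smooth and Lipschitz losses. The hard smooth loss is an asymmetric square, and the hard Lipschitz loss is a quantile loss.

The exponent $\beta+4$ has a simple origin. A perturbation of size $\delta$ can stay hidden for $\delta^{-\beta-2}$ rounds. If later contexts reveal it, nature can repeat this at little cost in static entropy. For the hard losses, each perturbation moves one coordinate of the optimum by about $\delta$, and the primal ball has room for $\delta^{-2}$ such coordinates. The process therefore lasts $T=\delta^{-\beta-4}$ rounds.

## 4 Applications

### 4.1 Learning with Invariance

A stream fixed before the virtual samples are drawn is oblivious. By (F1), Theorem 5 and the smoothing argument in Appendix D, one virtual sample per data point gives sublinear regret for every convex Lipschitz loss. It suffices that the group-averaged predictors lie in a known class with finite fat-shattering dimension at every scale.

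### 4.2 Reinforcement Learning

Let $V_f(x)=\langle f,\varphi(x)\rangle$, with $\|\varphi\|\le1$, rewards $|R|\le1$ and discount $\gamma$. Take $\psi(z,x)=(\varphi(x)-\gamma\varphi(z))/2$ and $y=R(x)/2$. Then $8L_t(f)$ is the squared Bellman error at $x_t$.

If Assumption 1 holds for an RKHS ball, Theorem 3 bounds the excess cumulative Bellman error by $O(\sqrt T)$. No mixing, stationarity or coverage is needed, and $\mathcal F$ need not contain the true value function. Static complexity cannot give such a guarantee.

**Proposition 8.** *For every $\gamma\in(0,1)$, there is a family of fully observed Markov reward processes with one feature and $\rho(m)=O(\log(m+1))$ such that every learner has expected regret at least $\gamma^4T/384$ on the trajectory of some member.*

**Remark.** For the same family, (3) gives regret $O(\sqrt T\log T)$ on every sequence of states fixed in advance.

## 5 Conclusion

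For oblivious contexts, the dual class only needs to be statistically learnable. For adaptive contexts, it must be online learnable. In the first case, the absence of online learnability costs a polynomial factor for general losses, but leaves the square-loss exponent unchanged.

We leave open the logarithm in (†), the sharp rates for $\beta<2$, and an efficient version of Algorithm 2, which currently enumerates a net.

---

# Appendix

## A Dyadic Descent and Algorithm 1

**Proof of Lemma 1.** For a dyadic block $I=\{a,\dots,a+2^j-1\}$, define
$$
Q_I(w)=\sum_{t\in I}\Big[G_t(f_t)-G_t(w)-\frac2{\lambda_0}\Big]+\sum_{t\in I\setminus\{a\}}\Big[\frac{\kappa_{j(t)}}2\|\Delta_t\|^2-e_t\Big].
$$
We show by induction that $Q_I(w)\le\frac{\lambda_j}2\|w-f_a\|^2$ for all $w\in\mathcal F$. For $j=0$, this follows from $2x\le\lambda_0x^2/2+2/\lambda_0$.

Now let $I$ have halves $I',I''$ of length $2^j$, and let $t$ be the first index of $I''$. Then $j(t)=j$, $t^-=a$ and $I_t=I'$, so
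$$
Q_I(w)=Q_{I'}(f_t)+Q_{I''}(w)+G_{I'}(f_t)-G_{I'}(w)+\frac{\kappa_j}2\|\Delta_t\|^2-e_t .
$$
By the induction hypothesis and (1), this is at most
$$
\frac{\lambda_{j+1}}2\Big(\|\Delta_t\|^2+\|w-f_t\|^2+2\langle\Delta_t,w-f_t\rangle\Big)=\frac{\lambda_{j+1}}2\|w-f_a\|^2 .
$$
The block of all $T$ rounds gives the lemma. ∎

**Proof of Theorem 3.** Smoothness and convexity at $\hat h_t$ give
$$
L_t(f_t)-L_t(w)\le u_t\langle f_t-w,\psi_t\rangle-u_t\langle f_t-w,\xi_t\rangle+\tfrac12\big(\hat h_t-h_{f_t}(x_t)\big)^2. \tag{4}
$$
Both $u_t$ and $f_t$ are determined before $z_t$ is drawn. Hence the sum of the middle terms, maximized over $w$, has expectation at most $\frac12\mathbb E\|\sum_tu_t\xi_t\|\le\sqrt T$.

Let $d_{a,t}=\hat v_{a,t}-h_{\Delta_a/\|\Delta_a\|}(x_t)$. The active indices have distinct levels, so Cauchy–Schwarz gives
$$
\big(\hat h_t-h_{f_t}(x_t)\big)^2\le S\sum_{a\text{ active}}\frac{\|\Delta_a\|^2d_{a,t}^2}{\sqrt{\sigma(2^{j(a)})}} .
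$$
Conditionally on the history before round $a$, copy $a$ has a fixed target in $\mathcal H$. Its guarantee therefore bounds the expected sum of the last terms in (4) by $\frac12\sum_{a\ge0}\kappa_{j(a)}\mathbb E\|\Delta_a\|^2$.

For the first terms, take $G_t(f)=u_t\langle f,\psi_t\rangle$. The projection step implies (1) with $e_t=0$. The movement term in Lemma 1 then cancels every term with $a\ge1$. What remains is at most
$$
\frac{\lambda_J+\kappa_J}8+\frac{\sqrt T}2+\sqrt T=2\sqrt T+\frac{S^2}8 .
$$

For the kernel oracle, start at $g_1=0$ and predict $g_i(x_i)$ clipped to $[-1,1]$. Update $g_{i+1}=g_i-\eta(\hat v_i-v_i)k(x_i,\cdot)$ with $\eta=B/(2\sqrt m)$. Expanding $\|g_{i+1}-h\|^2$ and summing gives
$$
\sum_i(\hat v_i-v_i)(g_i-h)(x_i)\le\frac{B^2}{2\eta}+2\eta m=2B\sqrt m .
$$
The $i$th term has conditional mean $(\hat v_i-h(x_i))(g_i-h)(x_i)\ge(\hat v_i-h(x_i))^2$. Thus $\sigma(m)=2B\sqrt m$ is valid, and $S^2\le2B\sqrt T/(1-2^{-1/4})^2\le80B\sqrt T$. ∎

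## B Analysis of Algorithm 2

**Proof of Lemma 4.** Identify functions with their vectors of values on $I$, with Euclidean norm $|\cdot|$. Put $\Xi(a)=\sum_ta_t\xi_t$. Since nature is oblivious, $V_I$ is deterministic and the $\xi_t$ are independent.

The term indexed by $h$ in $\hat L_I(f)$ equals
$$
L_I(f)-D(h_f,h)+\langle f,\Xi(u(h))\rangle, \tag{5}
$$
where $D$ is the sum of the Bregman divergences of the losses. For convex losses with 1-Lipschitz derivatives,
$$
\tfrac12|u(h_f)-u(h)|^2\le D(h_f,h)\le\tfrac12|h_f-h|^2 .
$$

The set $\{h_f:f\in\mathbb B\}$ contains a $2r$-net $V'$ of itself with $|V'|\le|V_I|$. With the convention $0/0=0$, define
$$
Z=\max_{h\in V_I,\,h'\in V'}\frac{\|\Xi(u(h)-u(h'))\|}{|u(h)-u(h')|},\qquad W=\sup_{f\in\mathbb B}\|\Xi(u(h_f))\|.
$$
Write $s=|u(h)-u(h_f)|$. Passing through a point of $V'$ nearest to $h_f$ gives $\|\Xi(u(h))\|\le W+Z(s+2r)$.

Every term (5) is therefore at most $L_I(f)+W+Z(s+2r)-s^2/2$. A term with $|h-h_f|\le r$ is at least $L_I(f)-W-3Zr-r^2/2$. Consequently,
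$$
E_I\le W+2Z^2+2r^2 .
$$

For a fixed unit vector $a$, we have $\mathbb E\|\Xi(a)\|\le1$. Bounded differences give $\Pr(\|\Xi(a)\|>1+x)\le e^{-x^2/2}$. A union bound yields $\mathbb EZ^4\le C(1+\log|V_I|)^2$.

For $W$, symmetrization with standard Gaussians $g_t$ gives
$$
\mathbb EW\le C\,\mathbb E\sup_{f,v\in\mathbb B}\sum_tg_t\,\ell'_{y_t}(\langle f,\mu_t\rangle)\langle v,\psi_t\rangle .
$$
Given the data, the increments of this Gaussian process have variance at most
$$8\sum_t\big(\langle f-f',\mu_t\rangle^2+\langle v-v',\psi_t\rangle^2\big).$$
By the Sudakov–Fernique inequality,
$$\mathbb EW\le C\,\mathbb E\Big(\Big\|\sum_t g_t\mu_t\Big\|+\Big\|\sum_t g_t\psi_t\Big\|\Big)\le C\sqrt m.$$
Changing one sample changes $W$ by at most 4, so $\mathrm{Var}\,W\le Cm$. Combining these bounds proves the lemma. ∎

**Proof of Theorem 5.** Fix $t\ge1$, and write $j=j(t)$, $m=2^j$ and $I=I_t$. By optimality, some $g\in\partial\hat L_I(f_t)$ satisfies
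$$\langle g,f_t-w\rangle\le\lambda_{j+1}\langle\Delta_t,w-f_t\rangle\qquad\text{for all }w\in\mathcal F.$$
Thus (1) holds for $G_t=L_t$ with either choice
$$
e_t=2E_I\qquad\text{or}\qquad e_t=\frac{\|g-\nabla L_I(f_t)\|^2}{2\kappa_j}. \tag{6}
$$
The first uses convexity of $\hat L_I$. The second uses convexity of $L_I$ and Young's inequality. Lemma 1 gives
$$
\mathrm{Reg}_T\le\sqrt T+\tfrac18\sum_{j<J}\kappa_j+\sum_{t\ge1}e_t .
$$

The gradient of $L_I$ is $m$-Lipschitz. For a unit vector $v$ and $0<\tau\le\frac12$, we therefore have
$$
\tau\langle g,v\rangle\le\hat L_I(f_t+\tau v)-\hat L_I(f_t)\le2E_I+\tau\langle\nabla L_I(f_t),v\rangle+m\tau^2/2 .
$$
Taking $\tau^2=\bar\rho(m)/(8m)$ and using Lemma 4 gives $\mathbb E\|g-\nabla L_I(f_t)\|^2\le Cm\bar\rho(m)$.

Level $j$ has $T/(2m)$ indices. With $\kappa_j=0$, the first choice in (6) costs at most $CT\bar\rho(m)/m$. With $\kappa_j=\sqrt{T\bar\rho(m)}$, the second costs at most $C\kappa_j$. Selecting the cheaper choice at each level proves (2).

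For the square loss, $\hat L_I=\hat L_I\circ P$. The convex quadratic $L_I\circ P$ is therefore within $E_I$ of $\hat L_I$ on $\mathbb B$. If $\tilde L_I$ is the chosen approximation, the quadratic $H=\tilde L_I-L_I$ satisfies $|H|\le2E_I$ on $\mathbb B$. For every unit vector $v$,
$$
\langle\nabla H(f_t),v\rangle=H(f_t+v/2)-H(f_t-v/2)\le4E_I .
$$
Use the second choice in (6), with $g=\nabla\tilde L_I(f_t)$ and $\kappa_j=\sqrt{T/m}\,\bar\rho(m)$. This proves (3). ∎

## C Lower Bounds

Let $q(\theta,s)$ be continuous in $\theta\in[-1,1]$ for each $s\in\{-1,0,1\}$. Define
$$
q_0=q(\cdot,0),\qquad q_1=\tfrac12\big(q(\cdot,1)+q(\cdot,-1)\big),\qquad\Gamma=\min(q_0+q_1)-\min q_0-\min q_1 .
$$
Then $\Gamma>0$ unless $q_0$ and $q_1$ share a minimizer. For two data laws $P_0,P_1$ and any statistic $\theta$, integration against $\min(P_0,P_1)$ gives
$$
\tfrac12\sum_{k=0}^1\mathbb E_{P_k}[q_k(\theta)-\min q_k]\ge\tfrac12\big(1-\mathrm{TV}(P_0,P_1)\big)\Gamma. \tag{7}
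$$
For the square loss we use, with $0<\gamma\le1$,
$$
q(\theta,s)=\big(\theta(1+\gamma s)-1\big)^2,\qquad\Gamma=\frac{\gamma^4}{(1+\gamma^2)(2+\gamma^2)}\ge\frac{\gamma^4}6. \tag{8}
$$

### C.1 Proof of Proposition 8

The states are the dyadic rationals in $(0,1)$, arranged as a binary search tree. The trajectory starts at the root $1/2$. Let $\varphi=-1$ on left children and $\varphi=1$ elsewhere, and let $R=\varphi/2$.

In the null chain, each state moves to a uniformly random child. In chain $\tau\in(0,1)$, state $x$ moves to its right child if $\tau>x$, and to its left child otherwise. Thus $g(x)=\mathbb E[\varphi(z)|x]$ is either zero or a threshold function.

Take $\mathcal H=\{f(\varphi-\gamma g)/2:|f|\le1\}$, over all these $g$. On $m$ points, $g$ has at most $m+2$ restrictions. A grid of spacing $m^{-1/2}$ for $f$ gives $\rho(m)\le C\log(m+1)$.

For uniform $\tau$, the trajectory has the same law as in the null chain. Moreover, $g(x_t)$ is then a fair sign given $x_0,\dots,x_t$. With $\mathcal F=[-\frac12,\frac12]$ and $f=\theta/2$, the loss is $q(\theta,-\varphi(x_t)g(x_t))/32$, where $q$ is given by (8). Summing (7) over the rounds gives $\gamma^4T/384$. ∎

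### C.2 Necessity in Theorem 6

Take $\psi(z,x)=z\in\{\pm1\}$, with conditional mean $h(x)$ for some $h\in\mathcal H$. Convexity and symmetry give Assumption 1. Let $f=\theta/2$ with $|\theta|\le1$, and let $y=\delta/2$. If $h(x_t)=\delta(1+s_t)$, the loss is $\delta^2q(\theta,s_t)/8$, where $q$ is (8) with $\gamma=1$.

We construct two environments with the same data law. In the null, $s_t=0$. In the alternative, $s_t$ is a fair sign given the past. By (7), one of them has expected regret at least $\delta^2T/96$.

*Infinite fat-shattering dimension.* Take $T$ points that are $\epsilon$-shattered. Half-differences of functions realizing opposite signs show that the restriction of $\mathcal H$ has support function at least $\epsilon\|\cdot\|_1$. Being convex, it contains $(-\epsilon,\epsilon)^T$. With $\delta=\epsilon/3$, it thus contains the constant vector $\delta$ and every vector $\delta(1+s)$.

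Present each point once, with $s$ uniform in the alternative. In both environments the samples are independent signs with mean $\delta$.

*Infinite sequential dimension.* Suppose $\mathrm{sfat}_\epsilon(\mathcal H)=\infty$. We first extract approximate thresholds, following the argument of Shelah and Hodges in a real-valued form (compare Jung et al., 2020). We claim that for every $n$ and $0<\eta\le\epsilon/2$, there are points $x^1,\dots,x^n$, functions $h_0,\dots,h_n\in\mathcal H$ and numbers $a,b$ with $|a-b|\ge\epsilon/2$ such that
$$
|h_k(x^i)-a|\le\eta\quad(i\le k),\qquad|h_k(x^i)-b|\le\eta\quad(i>k). \tag{9}
$$

For a fixed number of colors, every coloring of a sufficiently deep complete binary tree contains a monochromatic embedded complete binary subtree of any prescribed depth. Such subtrees of a shattered tree are shattered. Starting from $\mathcal H$ and a deep enough shattered tree, repeat the following for $l=1,2,\dots$:

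1. Choose $h'_l$ in the current class, and color the nodes by its values rounded to an $\eta$-grid.
2. Pass to a deep monochromatic subtree. Call its color $b_l$, its root $x'_l$, and the witness at that root $w$.
3. If $w\ge b_l$, retain the functions with $h(x'_l)\ge w+\epsilon$. Otherwise retain those with $h(x'_l)\le w-\epsilon$. They shatter the corresponding half of the subtree, which becomes the current tree.

Then $|h'_l(x'_{l'})-b_l|\le\eta$ for $l'\ge l$, and $|h'_{l'}(x'_l)-b_l|\ge\epsilon$ for $l'>l$. Color each pair $l<l'$ by $b_l$ and the rounded value of $h'_{l'}(x'_l)$. Ramsey's theorem gives indices $l_0<\dots<l_n$ whose pairs all have one color $(b,a)$. Setting $h_k=h'_{l_k}$ and $x^i=x'_{l_{i-1}}$ proves (9).

Now take $n=2^T-1$ and $\delta=\epsilon/8$. The functions $g_k=2\delta(h_k-h_0)/(a-b)$ belong to $\mathcal H$, and $g_k(x^i)$ is within $\eta$ of $2\delta\mathbf 1\{i\le k\}$. First suppose these values are exact.

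In the alternative, $h=g_k$ for uniform $k\in\{0,\dots,n\}$, and nature presents the queries of a binary search for $k$. The answers $s_t$ are independent fair signs.

In the null, $h=g_n/2$, which equals $\delta$ on all the points. Nature runs the same search, but draws each answer after seeing $z_t$, with
$$
\Pr(\text{answer}=+1\mid z_t)=\frac{1+2\delta z_t}{2(1+\delta z_t)} .
$$
By Bayes' rule, the answers and samples have the same joint law in both environments.

For $\eta>0$, the laws change by at most $T\eta$ in total variation, and each loss changes by $O(\eta)$. Every learner therefore has worst-case expected regret at least $\delta^2T/96-CT^2\eta$. Let $\eta\to0$. ∎

### C.3 Polynomial lower bounds

Let $T=dn$ and $\delta=n^{-(1-\alpha)/2}$, and assume $d\delta^2\le1$.

**A hidden codebook.** We use the soft-covering idea of Wyner (1975). Draw $K=\lceil e^{n\delta^2}\rceil$ independent uniform words $c_1,\dots,c_K\in\{\pm\delta\}^n$. Let $Q$ be the law of $n$ signs obtained by choosing a uniform word and sampling independently with those means. Let $U$ be the uniform law. Then
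$$
\mathbb E\,\chi^2(Q\|U)=\frac{(1+\delta^2)^n-1}K\le1 .
$$
Fix a codebook with $\chi^2(Q\|U)\le1$. It satisfies $\mathrm{TV}(Q,U)\le\frac12$ and $\mathrm{KL}(Q\|U)\le1$. Put $c_0=0$.

**The instances.** A context is a pair $x=(\omega,i)$ with $1\le i\le n$ and $\omega\in\{0,\dots,K\}^{b-1}$, for some $b=b(x)\in\{1,\dots,d\}$. For $\pi\in\{0,\dots,K\}^d$, the sample $z\in\{\pm1\}$ has mean
$$
g_\pi(\omega,i)=c_{\pi_b}(i)\,\mathbf 1\{\omega=\pi_{<b}\}.
$$
In block $b$, nature presents $(\pi_{<b},1),\dots,(\pi_{<b},n)$. For each $\pi$, this sequence is oblivious. Let $\psi(z,x)=(\mathbf e_{b(x)},z)/\sqrt2\in\mathbb R^{d+1}$, where $\mathbf e_b$ is a coordinate vector. Assumption 1 holds for
$$
\mathcal H=\big\{x\mapsto(w_{b(x)}+w_{d+1}g_\pi(x))/\sqrt2:\ \|w\|\le1,\ \pi\in\{0,\dots,K\}^d\big\}.
$$

**Complexity.** Fix $m$ contexts and set $r=m^{\alpha/2}$. The vectors $(w_{b(x_i)})_{i\le m}$ have Gaussian width at most $\sqrt m$. By Sudakov's inequality, their log covering number at radius $r$ is at most $Cm/r^2\le Cm^\alpha$, since $\alpha\ge\frac12$.

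If $m\le n$, the remaining summand has norm at most $\delta\sqrt m\le r$ and can be dropped.

If $m>n$, consider the deepest of the $m$ contexts whose prefix agrees with $\pi$, if there is one. That context and the next symbol of $\pi$ determine $g_\pi$ on all $m$ contexts. There are thus at most $1+m(K+1)$ restrictions, and $\log K\le1+m^\alpha$. A grid for $w_{d+1}$ now gives $\rho(m)\le A_0m^\alpha$ for every $m$.

When $d=1$, the same two cases give a supremum-norm net of radius $\epsilon=2m^{-(1-\alpha)/2}$ and size $N\le e^{Cm^\alpha}$. Exponential weights on this net has square-loss regret at most $8\log N$, and hence oracle error at most $m\epsilon^2+8\log N$. Thus $\sigma(m)\le A_0m^\alpha$ as well.

**The losses.** We use two problems. In each, the loss at step $i$ of block $b$ is $\Lambda q(\theta_b,s_i)$, where $s_i=c_{\pi_b}(i)/\delta$.

(a) Take $\mathcal F=\{(\delta\theta,1)/\sqrt8:\theta\in[-1,1]^d\}$ and $\ell(v)=\frac18(|v|^{1+\nu}+v_+^{1+\nu})$, which lies in $\mathcal L_\nu$. Then
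$$\Lambda=\tfrac18(\delta/4)^{1+\nu},\qquad q(\theta,s)=|\theta+s|^{1+\nu}+(\theta+s)_+^{1+\nu}.$$
The unique minimizer of $q_0$ is zero, whereas $q_1'(0)=(1+\nu)/2$. Hence $\Gamma>0$.

(b) Take $d=1$, $\mathcal F=\{\theta(\delta,1)/\sqrt8:|\theta|\le1\}$, and the square loss with $y=\delta/4$. Then $\Lambda=\delta^2/32$, and $q$ is (8) with $\gamma=1$.

**Regret.** Draw the $\pi_b$ independently. Each is zero with probability $\frac12$ and otherwise uniform on $\{1,\dots,K\}$. In coordinate $b$, the comparator uses a minimizer of $q_0$ if $\pi_b=0$, and of $q_1$ otherwise.

Condition on $\pi_{<b}$, the earlier blocks and the learner's randomness. At step $i$ of block $b$, the learner's decision is then a function of the samples $z_{<i}$ in that block. The block's samples have law $U$ if $\pi_b=0$, and law $Q$ otherwise.

In the latter case, put $\bar s_i=\mathbb E[s_i\mid z_{<i}]$, so that $z_i$ has conditional mean $\delta\bar s_i$. The chain rule and Pinsker's inequality give
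$$\frac{\delta^2}2\sum_i\mathbb E\bar s_i^2\le\mathrm{KL}(Q\|U)\le1.$$
For the learner and for the comparator, replacing $q(\theta,s_i)$ by $q_1(\theta)$ therefore changes the expected block sum by at most
$$C\sum_i\mathbb E|\bar s_i|\le C\sqrt n/\delta=Cn^{1-\alpha/2}.$$
Applying (7) in each round yields
$$
\mathbb E\,\mathrm{Reg}_T\ge\Lambda T\big(\Gamma/4-Cn^{-\alpha/2}\big). \tag{10}
$$
Some fixed $\pi$ has at least this expected regret.

## D Proofs of Theorems 6 and 7

**Smoothing.** For $\ell\in\mathcal L_\nu$ and $0<\tau\le1$, let $\ell^\tau(v)$ be the average of $\ell$ over $[v-\tau,v+\tau]$. Then $0\le\ell^\tau-\ell\le\tau^{1+\nu}$ and $\tau^{1-\nu}\ell^\tau\in\mathcal L_1$. A regret bound $R\le T$ for $\mathcal L_1$ therefore gives the bound $\tau^{\nu-1}R+T\tau^{1+\nu}$ for $\mathcal L_\nu$. At $\tau=\sqrt{R/T}$, this equals
$$
2T(R/T)^{(1+\nu)/2}. \tag{11}
$$

**Proof of Theorem 6.** If $a(m)=o(m)$, then $\sum_{j\le J}\sqrt{a(2^j)}=o(\sqrt T)$. Sufficiency follows from (F1) with (2), from (F2) with Theorem 3, and from (11). Necessity was proved in C.2. ∎

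**Proof of Theorem 7.** *First row.* Theorem 3 gives $O(T^\alpha)$ for $\mathcal L_1$, and (11) gives the remaining upper bounds. For the lower bounds, use (10) with $d=1$ and $n=T$. Then $\delta=T^{-1/(\beta+2)}$, and problems (a) and (b) give the two entries.

*Second row.* For the square loss, (3) gives $O(T^\alpha)$ when $\alpha>\frac12$, and $O(\sqrt T\log T)$ when $\alpha=\frac12$. Problem (b) gives the lower bound.

For general losses, put $M=T^{1/(2-\alpha)}=T^{1-2/(\beta+4)}$. In (2), use the first term when $2^j\le M$ and the second otherwise. Both geometric sums are $O(M)$, and (11) gives the stated upper bound.

For the lower bound, let $n$ be the least power of two that is at least $M$, and let $d=T/n$. Then $d\delta^2=Tn^{\alpha-2}\le1$ and $\delta\asymp T^{-1/(\beta+4)}$. Apply (10) to problem (a).

*Third row.* Regret is always at most $2T$. Proposition 8 with $\gamma=\frac12$ gives the lower bound. ∎

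## E Proof of Proposition 2

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal X$ be the unit circle, $\psi(z,x)=x$, and $\mathcal F$ the disc of radius $\frac12$. Labels lie in $\{0,b\}$, where $b=\frac18$. Use dual features $(x,y/b)$, so that a dual function is a pair $(w,v)\in\mathbb C\times\mathbb R$. The optimal dual function for $f$ is $(f,-b)$, which has norm less than one.

In rounds $2k$ and $2k+1$, nature plays $(e^{ik\eta},b)$ and $(ie^{ik\eta},0)$. Put
$$s_k=(e^{-ik\eta}f_{2k},\ e^{-ik\eta}w_{2k},\ v_{2k}),\qquad s_0=0.$$
While $|s_k|\le0.4$ and $\eta$ is small, the projections are inactive. The two updates then agree, up to $O(\eta^2)$, with an Euler step of size $\eta$ for
$$
\dot F=-iF-U,\qquad\dot W=-iW+F-b-U,\qquad\dot v=\mathrm{Re}(F-b-U),
$$
where $U=W+v$. This system has equilibrium $s_*=(-ib,-b,0)$. Its linear part $M$ satisfies $\langle s,Ms\rangle=-|W+v|^2$.

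Consider a solution of $\dot s=Ms$ with $W+v\equiv0$. Then $W$ is real, and $\mathrm{Re}(\dot W+\dot v)=2\,\mathrm{Re}F=0$. Since $\dot F=-iF$, we get $F\equiv0$, and then $W=v=0$. By LaSalle's principle, every eigenvalue of $M$ has negative real part.

The solution $s(\cdot)$ started at zero therefore converges to $s_*$. Its distance from $s_*$ never increases, so $|s(\cdot)|\le2|s_*|<0.36$. In a suitable fixed norm, $\|I+\eta M\|\le1-c\eta$ for some $c>0$ and all small $\eta$. Induction gives $|s_k-s(k\eta)|=O(\eta)$ uniformly in $k$, and the projections remain inactive.

Since $\eta T\to\infty$, the average loss per pair of rounds tends to $\frac12|-ib-b|^2=b^2$. The comparator $f=0$ loses $b^2/2$ per pair. The regret is thus at least $(b^2/4-o(1))T=(1/256-o(1))T$. ∎
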